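# Simultaneous Sparse Approximation with Flat Rows: Convex Relaxation Beyond Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp's convex relaxation for simultaneous sparse approximation minimizes the sum of the largest absolute entries in the rows of a coefficient matrix. This paper studies the relaxation when each nonzero row is a sequence of random signs multiplied by an unknown amplitude.

Given enough input signals, the relaxation finds the active atoms and their amplitudes over every dictionary of pairwise nonparallel unit vectors. Neither incoherence nor sparsity is needed.

For a random dictionary of $N$ atoms in $d$ dimensions, with $m$ atoms active, the number of signals required undergoes a sharp transition. Below an explicit critical value of $m/d$, order $\log(\mathrm eN/m)$ signals are necessary and sufficient to recover every coefficient. Above it, exponentially many are necessary. When $N\gg d$, the critical value is approximately $1.296$, so the active atoms may outnumber the dimensions. No sign-invariant row norm has a higher threshold, and every $\ell_q$ row norm with finite $q$ already fails above $\pi/(\pi+2)\approx0.611$.

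*Key words and phrases.* Convex relaxation, multiple measurement vectors, phase transition, simultaneous sparse approximation, zonotopes.

## 1. Introduction

The relaxation proposed in [Tro06] charges each elementary signal, or *atom*, for the largest coefficient it receives. It was designed to favor atoms that contribute to all of the input signals, which suggests the following question.

> *Suppose that each active atom enters all the input signals with the same strength, so that only its sign changes. How many atoms can the relaxation find, and how many input signals does it need?*

For example, suppose that $m$ out of $N$ transmitters are active. Each has a known signature $\varphi_\lambda\in\mathbb R^d$ and an unknown gain $a_\lambda>0$, and it sends a bit $\varepsilon_{\lambda k}=\pm1$ at time $k$. The receiver observes

$$s_k=\sum_{\lambda\text{ active}}a_\lambda\,\varepsilon_{\lambda k}\,\varphi_\lambda,\qquad k=1,\dots,K.$$

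It must determine the active transmitters, their gains, and their bits.

The theory in [Tro06] requires the active atoms to be linearly independent, and its coherence estimates stop near $m=\sqrt d$. For Euclidean row norms and highly redundant random dictionaries, later work reaches $m\approx d/2$. We will see that Tropp's original relaxation goes considerably further on the signals above.

The explanation is geometric. The relaxation encloses the input signals in a zonotope of least mean width. Once the signals have visited the vertices of the true zonotope, every other enclosing zonotope is wider. This observation settles the first half of the question: any number of atoms can be found.

Visiting all the vertices may take exponentially many signals. Our main theorem determines, for a random dictionary, when this cost can be avoided. If $N\gg d$ and $m/d$ tends to a limit below $1.29$, then order $\log(N/d)$ signals suffice for exact recovery, however unequal the gains. If the limit exceeds $1.30$, exponentially many signals are required.

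The principal difficulty is that all the signals share one dictionary, so the usual Gaussian width calculation does not apply directly. We show that the random signs allow one Gaussian matrix to imitate many independent ones. This produces an approximate dual certificate, which we make exact by correcting the signals in pairs.

**1.1. Outline.** Section 2 fixes notation, and Section 3 describes the signal model and its geometry. Section 4 contains the technical tools. Section 5 treats arbitrary dictionaries, and Section 6 proves the phase transition. Section 7 discusses earlier work and the limits of our results.

## 2. Notation

All vectors and matrices are real. A *dictionary* is a $d\times N$ matrix $\Phi$ whose columns $\varphi_\omega$, indexed by $\omega\in\Omega$, have unit Euclidean norm. Its *coherence* is $\mu=\max_{\lambda\ne\omega}|\langle\varphi_\lambda,\varphi_\omega\rangle|$. The set $\Lambda\subset\Omega$ lists the $m$ active atoms.

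The *envelope* of an $N\times K$ matrix $B$ and its *relaxed norm* are

$$\operatorname{env}(B)_\omega=\max_k|b_{\omega k}|,\qquad \|B\|_{\rm rx}=\sum_\omega\operatorname{env}(B)_\omega .$$

We write $b_k$ for the $k$-th column of $B$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

The letter $\xi$ denotes a standard normal variable. A *Gaussian* vector or matrix has independent standard normal entries, and $g,h$ always denote independent Gaussian vectors. The *width* of a compact set is $w(\mathcal Z)=\mathbb E\max_{z\in\mathcal Z}\langle g,z\rangle$. An event holds *with high probability* if its probability tends to one as $d\to\infty$.

We use three standard facts; see [DS01] for the last two.

- For $h\in\mathbb R^p$, we have $\sqrt{p-1}\le\mathbb E\|h\|\le\sqrt p$.
- A $1$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $\mathrm e^{-t^2/2}$.
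- For $n\ge p$, the singular values of an $n\times p$ Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$, except with probability $2\mathrm e^{-t^2/2}$.

## 3. Convex Relaxation with Flat Rows

**3.1. The Signal Model.** A coefficient matrix $X$ is *flat* if

$$x_{\lambda k}=a_\lambda\varepsilon_{\lambda k}\quad(\lambda\in\Lambda),\qquad x_{\omega k}=0\quad(\omega\notin\Lambda),$$

where $a_\lambda>0$ and $\varepsilon_{\lambda k}=\pm1$. Extend $a$ by zero, so that $\operatorname{env}(X)=a$. We say that the signs are *random* if they are independent, uniform, and independent of the dictionary. Given $S=\Phi X$, we solve the linear program

$$\min_B\ \|B\|_{\rm rx}\quad\text{subject to}\quad\Phi B=S. \tag{RX}$$

The relaxation *recovers* $X$ if $X$ is its unique minimizer. It *identifies* $X$ if every minimizer has envelope $a$. Recovery implies identification, and identification implies that $X$ is a minimizer.

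Identification persists when further signals are appended. Indeed, a minimizer $B$ of the larger problem has norm at most $\sum a_\omega$. Its first $K$ columns therefore solve the smaller problem, which gives $\operatorname{env}(B)\ge a$ entrywise. The norm bound forces equality.

**3.2. The Best Row Norm.** For flat matrices, Tropp's choice dominates all the usual alternatives.

**Proposition 3.1.** *Let $J(B)$ be the sum of the norms of the rows of $B$, for some norm on $\mathbb R^K$ that is invariant under sign changes of the coordinates. If a flat matrix $X$ minimizes $J$ subject to $\Phi B=\Phi X$, then it is a minimizer of* (RX).

*Proof.* Scale the row norm so that sign vectors have norm one. By convexity, it is then at most the $\ell_\infty$ norm. Each feasible $B$ satisfies $\|B\|_{\rm rx}\ge J(B)\ge J(X)=\|X\|_{\rm rx}$. □

**3.3. Zonotopes.** For a nonnegative vector $t\in\mathbb R^\Omega$, define a zonotope and its support function by

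$$Z(t)=\{\Phi b:|b_\omega|\le t_\omega\text{ for all }\omega\},\qquad F_t(y)=\sum_\omega t_\omega|\langle\varphi_\omega,y\rangle| .$$

The program (RX) minimizes $\sum t_\omega$ over the zonotopes $Z(t)$ that contain every signal. Because the atoms are unit vectors,

$$w(Z(t))=\mathbb EF_t(g)=\sqrt{2/\pi}\,\sum_\omega t_\omega. \tag{3.1}$$

So the relaxation selects an enclosing zonotope of least width.

## 4. Lemmata

The results of this section are needed only in Section 6.

**4.1. Certificates.** A *certificate* is a list $y_1,\dots,y_K\in\mathbb R^d$ such that

$$\varepsilon_{\lambda k}\langle\varphi_\lambda,y_k\rangle\ge0\ \text{ for all }k,\qquad\sum_k|\langle\varphi_\lambda,y_k\rangle|=1\qquad(\lambda\in\Lambda), \tag{4.1}$$

$$\sum_k|\langle\varphi_\omega,y_k\rangle|\le1\qquad(\omega\notin\Lambda). \tag{4.2}$$

It is *strict* if all the inequalities are strict. These conditions do not involve the amplitudes.

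**Lemma 4.1.** *A flat matrix $X$ is a minimizer of* (RX) *if and only if a certificate exists. It is the unique minimizer if a strict certificate exists and the $m$ matrices $\varphi_\lambda(\varepsilon_{\lambda1},\dots,\varepsilon_{\lambda K})$ are linearly independent.*

*Proof.* Let $Y$ have columns $y_k$. By [Tro06, Lem. 4.3], conditions (4.1) and (4.2) say that $\Phi^TY$ is a subgradient of the relaxed norm at $X$. This is the optimality condition for (RX).

For a feasible $B$, we have $\|X\|_{\rm rx}=\langle\Phi^TY,B\rangle\le\|B\|_{\rm rx}$. If the certificate is strict, equality forces $B$ to vanish off $\Lambda$ and to have the form $b_{\lambda k}=t_\lambda\varepsilon_{\lambda k}$ on $\Lambda$. Linear independence gives $t=a$. □

**4.2. Gaussian Comparison.** We quote Gordon's min–max theorem [Gor88] and its convex counterpart in the form given in [TOH15]. Let $G$ be an $n\times p$ Gaussian matrix, let $\mathcal Y\subset\mathbb R^p$ and $\mathcal Z\subset\mathbb R^n$ be compact, and let $\psi$ be continuous. Set

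$$M_1=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\ \langle z,Gy\rangle+\psi(y,z),$$

$$M_2=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\ \|y\|\langle g,z\rangle+\|z\|\langle h,y\rangle+\psi(y,z).$$

Then $\mathbb P\{M_1<s\}\le2\,\mathbb P\{M_2\le s\}$ for every real $s$. If both sets are convex and $\psi$ is convex–concave, then also $\mathbb P\{M_1>s\}\le2\,\mathbb P\{M_2\ge s\}$.

**Corollary 4.2.** *For $t>0$, each of the following statements fails with probability at most $2\mathrm e^{-t^2/4}$.*

(a) *If $\mathcal Y$ is a symmetric compact subset of the unit sphere and $\mathcal Z$ is a compact subset of the unit ball, then*
$$\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\langle z,Gy\rangle\ge w(\mathcal Z)-w(\mathcal Y)-t .$$

(b) *If $Q\subset\mathbb R^n$ is compact and convex with $\mathbb E\operatorname{dist}(g,Q)\le\mathbb E\|h\|-t$, then $Gy\in Q$ for some $y$ with $\|y\|\le1$.*

*Proof.* For (a), take $\psi=0$, so that $M_2\ge\max_z\langle g,z\rangle-\max_y\langle h,y\rangle$. The right-hand side is a $\sqrt2$-Lipschitz function of $(g,h)$, and concentration applies.

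For (b), let both sets be unit balls, and take $\psi(y,z)=-\max_{u\in Q}\langle z,u\rangle$. Then $M_1=\min_y\operatorname{dist}(Gy,Q)$. The choice $y=-h/\|h\|$ gives $M_2\le(\operatorname{dist}(g,Q)-\|h\|)_+$. Apply concentration, and let $s\downarrow0$. □

**4.3. Decoupling the Signals.** Corollary 4.2(b) can supply one column of a certificate. We need $K$ columns whose images behave independently, although they all come from one matrix.

We use the Gaussian conditioning principle of [Bol14, BM11]. Suppose that finitely many products $Gy$ and $G^Tz$ are computed in sequence. Each input vector is a measurable function of the earlier answers and of auxiliary randomness independent of $G$. Let $P_1$ be the orthogonal projector onto the span of the inputs $z$, and let $P_2$ be the one for the inputs $y$. Conditional on the answers and the auxiliary randomness, $(I-P_1)G(I-P_2)$ has the law of $(I-P_1)\widetilde G(I-P_2)$, where $\widetilde G$ is a fresh Gaussian matrix.

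**Lemma 4.3 (Decoupling).** *Fix $\beta,M,R>0$, and let $d\to\infty$ with $n\le Rd$ and $K^4=o(d)$. Let $G$ be an $n\times d$ Gaussian matrix, and let $D_1,\dots,D_K$ be diagonal matrices of independent uniform signs, independent of $G$. Suppose that $Q\subset[-M,M]^n$ is compact and convex, and that*
$$\mathbb E\operatorname{dist}(g,Q)\le(1-\beta)\sqrt d .$$
*Using auxiliary randomness, one can construct $y_1,\dots,y_K\in\mathbb R^d$ and $u_1,\dots,u_K\in Q$ with the following properties.*

- *The vectors $y_k$ are pairwise orthogonal, and $\|y_k\|\le1$.*
- *The vectors $u_k$ are independent and identically distributed. Their law is invariant under each coordinate permutation that preserves $Q$.*
- *With high probability, $\max_k\|Gy_k-D_ku_k\|\le4(1+\sqrt R)\sqrt{d/K}$.*

*Proof.* Set $p=d-2K^2$ and $\Gamma=4(\sqrt n+\sqrt d)^2$. Let $\Pi$ and $\Pi_Q$ be the nearest-point maps onto the unit ball of $\mathbb R^p$ and onto $Q$. Given an $n\times p$ matrix $H$, run $K$ steps of the iteration

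$$v_0=0,\qquad v_{j+1}=\Pi\big(v_j-\Gamma^{-1}H^T(Hv_j-\Pi_Q(Hv_j))\big).$$

Put $v(H)=v_K$ and $u(H)=\Pi_Q(Hv_K)$. This computation uses $K$ products with $H$ and $K$ products with $H^T$. If a permutation preserves $Q$, then applying it to the rows of $H$ permutes $u(H)$ in the same way.

The iteration is the projected gradient method for $\frac12\operatorname{dist}(Hv,Q)^2$ on the unit ball. When $\|H\|^2\le\Gamma$, the gradient is $\Gamma$-Lipschitz, so the value at $v_K$ exceeds the minimum by at most $\Gamma/(2K)$ [BT09, Thm. 3.1]. For Gaussian $H$, Corollary 4.2(b) shows that the minimum is zero, except with probability exponentially small in $d$. With the same kind of exception, therefore,

$$\|Hv(H)-u(H)\|\le\sqrt{\Gamma/K}. \tag{4.3}$$

We now work in $K$ rounds, each of which uses $K$ products with $G$ and $K$ with $G^T$. Before round $k$, let $\mathcal F$ be the $\sigma$-field generated by the answers and the auxiliary randomness used so far, including $D_1,\dots,D_{k-1}$. Let $E_1$ and $E_2$ be the spans of the vectors already multiplied by $G^T$ and by $G$, respectively. Let $P$ be the orthogonal projector onto $E_1$.

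The subspace $E_2+G^TE_1$ is $\mathcal F$-measurable and has dimension at most $2K^2$. Choose an $\mathcal F$-measurable $d\times p$ matrix $W$ whose columns are orthonormal and orthogonal to this subspace. Then $PGW=0$. By the conditioning principle, $GW$ is conditionally distributed as $I-P$ times an $n\times p$ Gaussian matrix.

Draw a fresh $n\times p$ Gaussian matrix $G'$, and define

$$H_k=D_k(GW+PG'),\qquad y_k=Wv(H_k),\qquad u_k=u(H_k).$$

Conditional on $\mathcal F$ and $D_k$, the matrix $H_k$ is Gaussian. Hence $\mathcal F$, $D_k$, and $H_k$ are mutually independent.

Each product with $H_k$ or $H_k^T$ requires one product with $G$ or $G^T$, so the round stays within its budget. Since $u_1,\dots,u_{k-1}$ are $\mathcal F$-measurable, the second property follows. The last product in round $k$ is $Gy_k$, so $y_k$ belongs to $E_2$ in every later round. This proves the first property.

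For the third, observe that

$$Gy_k-D_ku_k=(I-P)D_k\big(H_kv(H_k)-u_k\big)-PD_ku_k .$$

Inequality (4.3) controls the first term for all $k$. Because $D_k$ is independent of $(P,u_k)$,

$$\mathbb E\|PD_ku_k\|^2\le M^2\,\mathbb E\operatorname{trace}P\le M^2K^2 .$$

By Markov's inequality, the probability that $\|PD_ku_k\|^2>\Gamma/K$ in some round is at most $M^2K^4/\Gamma=o(1)$. Finally, $2\sqrt{\Gamma/K}\le4(1+\sqrt R)\sqrt{d/K}$. □

The next lemma shows that an average of such vectors is nearly constant, even when $K$ stays bounded.

**Lemma 4.4 (Averaging).** *Let $u_1,\dots,u_K\in[0,M]^n$ be independent, with a common permutation-invariant law, where $n\ge2$. Obtain $\tilde u_k$ from $u_k$ by subtracting the mean of its entries from each entry. Except with probability $K\sqrt{2/n}$,*
$$\Big\|\frac1K\sum_k\tilde u_k\Big\|^2\le\frac{2M^2n}{K}.$$

*Proof.* By symmetry, $\Sigma=\mathbb E\,\tilde u_1\tilde u_1^T$ is a multiple of the projector onto the vectors with zero sum. Its trace is at most $M^2n$. For $j\ne k$, it follows that $\mathbb E\langle\tilde u_j,\tilde u_k\rangle^2=\operatorname{trace}\Sigma^2\le2M^4n$.

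Expand the squared norm. The diagonal terms contribute at most $M^2n/K$, and the sum of the other terms has expected absolute value at most $M^2\sqrt{2n}$. Apply Markov's inequality. □

**4.4. Correcting Errors.** A certificate must satisfy equations and entrywise inequalities, while Lemma 4.3 gives only Euclidean estimates. The following variant of the Kashin–Garnaev–Gluskin theorem [Kas77, GG84] removes an error on prescribed coordinates and spreads it over the others.

**Lemma 4.5 (Correction).** *Fix $0<\beta<1/5$, and let $d$ be sufficiently large. Let $G$ be an $N\times d$ Gaussian matrix, and fix a set $A$ of row indices with $\sqrt{|A|}\le(1-5\beta)\sqrt d$. Put $b=\sqrt{2\log(\mathrm e+N/(\beta^2d))}$. Except with probability $2\mathrm e^{-\beta^2d/4}$, every $v\in\mathbb R^N$ has a decomposition*
$$v=Gy+f,\qquad f_A=0,\qquad\|f\|_\infty\le\frac{b\,\|v\|}{\beta\sqrt d}.$$

*Proof.* Let $\mathcal Y$ consist of the unit vectors $z\in\mathbb R^N$ with $b\|z_{A^c}\|_1\le\beta\sqrt d$. For such a vector,

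$$\langle g,z\rangle\le\|g_A\|+\beta\sqrt d+\Big(\sum_i(|g_i|-b)_+^2\Big)^{1/2}.$$

Since $\mathbb E(|\xi|-b)_+^2\le\mathrm e^{-b^2/2}$, we obtain $w(\mathcal Y)\le(1-3\beta)\sqrt d$. Apply Corollary 4.2(a) to $G^T$, with $\mathcal Z$ the unit ball and $t=\beta\sqrt d$. It yields $\|G^Tz\|\ge\beta\sqrt d$ on $\mathcal Y$. (If $\mathcal Y$ is empty, this step is unnecessary.) Consequently,

$$\beta\sqrt d\,\|z\|\le\|G^Tz\|+b\|z_{A^c}\|_1\qquad\text{for every }z\in\mathbb R^N .$$

The right-hand side is the support function of the compact convex set

$$\{Gy+f:\|y\|\le1,\ f_A=0,\ \|f\|_\infty\le b\}.$$

That set therefore contains the ball of radius $\beta\sqrt d$. □

## 5. Arbitrary Dictionaries

To allow for noise, consider the program

$$\min_B\ \|B\|_{\rm rx}\quad\text{subject to}\quad\max_k\|s_k-\Phi b_k\|\le\delta. \tag{5.1}$$

It reduces to (RX) when $\delta=0$.

**5.1. Performance of the Relaxation.** The only assumption on the dictionary is that no two atoms are parallel.

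**Theorem 5.1.** *Suppose that $\mu<1$, and let $a\in\mathbb R^\Omega$ be nonnegative. Assume that each signal $s_k$ lies within distance $\delta$ of $Z(a)$, and that each vertex of $Z(a)$ lies within distance $\eta$ of one of the points $\pm s_k$. Then every minimizer $B$ of* (5.1) *satisfies*

$$\|\operatorname{env}(B)-a\|_\infty\le\frac{C(\delta+\eta)\sqrt d}{1-\mu^2}\,\log\frac{16N}{1-\mu^2},$$

*where $C$ is an absolute constant.*

In words, the relaxation estimates all the amplitudes accurately once the signals outline the true zonotope. The bound does not depend on the number of active atoms.

*Proof.* Let $t=\operatorname{env}(B)$ and $F=F_a-F_t$. Some feasible matrix has envelope at most $a$, so $\sum t_\omega\le\sum a_\omega$. By (3.1), $\mathbb EF(g)\ge0$. Each vertex of $Z(a)$ lies within $\delta+\eta$ of the symmetric set $Z(t)$, so $F(y)\le(\delta+\eta)\|y\|$ for all $y$. Therefore

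$$\mathbb E|F(g)|\le2\,\mathbb EF(g)_+\le2(\delta+\eta)\sqrt d. \tag{5.2}$$

We isolate one coefficient of $F$ with an oscillating test function. Write $\xi_\omega=\langle\varphi_\omega,g\rangle$, and let $\nu>0$. For $\omega\ne\lambda$, conditioning on $\xi_\omega$ gives

$$\big|\mathbb E[|\xi_\omega|\cos(\nu\xi_\lambda)]\big|\le\mathrm e^{-\nu^2(1-\mu^2)/2}.$$

For the diagonal term, put $p(x)=x\mathrm e^{-x^2/2}$ and integrate by parts twice:

$$\mathbb E[|\xi|\cos(\nu\xi)]=-\frac{\sqrt{2/\pi}}{\nu^2}\Big(1+\int_0^\infty p''(x)\cos(\nu x)\,dx\Big).$$

By the Riemann–Lebesgue lemma, this quantity has absolute value at least $1/(2\nu^2)$ once $\nu$ exceeds an absolute constant. We meet that requirement by choosing

$$\nu^2=\frac{C_1}{1-\mu^2}\log\frac{16N}{1-\mu^2}$$

with a sufficiently large absolute constant $C_1\ge4$. Multiplying the inequalities

$$\nu^2\mathrm e^{-\nu^2(1-\mu^2)/4}\le\frac4{1-\mu^2},\qquad N\mathrm e^{-\nu^2(1-\mu^2)/4}\le\frac{1-\mu^2}{16},$$

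we find that $N\mathrm e^{-\nu^2(1-\mu^2)/2}\le1/(4\nu^2)$. If $\lambda\in\Omega$ maximizes $|a_\lambda-t_\lambda|$, then

$$\mathbb E|F(g)|\ge\big|\mathbb E[F(g)\cos(\nu\xi_\lambda)]\big|\ge\frac{\|a-t\|_\infty}{4\nu^2}.$$

Compare this bound with (5.2). □

**Corollary 5.2.** *Suppose that $\mu<1$, that the signs are random, and that $K\ge m2^m$. Except with probability $(2/\mathrm e)^m$, the program* (RX) *identifies the flat matrix $X$ for every choice of amplitudes.*

*Proof.* The probability that some sign pattern is missing from the columns is at most $2^m\exp(-K2^{-m})$. If none is missing, Theorem 5.1 applies with $\delta=\eta=0$. □

**5.2. Example: Signals in the Plane.** Take any number of pairwise nonparallel atoms in $\mathbb R^2$, and activate $m\ge2$ of them. The zonotope $Z(a)$ is a symmetric polygon with $2m$ vertices. One signal from each pair of opposite vertices is enough for the relaxation to find all $m$ atoms and their amplitudes. By comparison, the covariance matrix of the signals contains only three independent numbers.

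## 6. Random Dictionaries

In this section the atoms are independent and uniform on the unit sphere, the set $\Lambda$ is fixed, and $X$ is flat with random signs. We let $d\to\infty$ with

$$m/d\to\alpha\in(0,\infty),\qquad m/N\to\rho\in[0,1),\qquad N\le\exp(d^{1/5}). \tag{6.1}$$

Put $L=\log(\mathrm eN/m)$. The positive constants $c,C$ depend only on $\alpha$ and $\rho$, and they may change from line to line.

**6.1. Performance of the Relaxation.** Let $\tau>0$ solve

$$\mathbb E(\xi+\tau)_+=\mathbb E(|\xi|-\theta)_+,\qquad\text{where}\quad\theta=\frac{\rho\,\tau}{1-\rho}. \tag{6.2}$$

There is exactly one solution, since the left-hand side increases from $1/\sqrt{2\pi}$ to infinity, while the right-hand side starts at $\sqrt{2/\pi}$ and does not increase. Define

$$U=(\xi+\tau)_+,\qquad V=\operatorname{sgn}(\xi)\,(|\xi|-\theta)_+,$$

so that $\mathbb EU=\mathbb E|V|$. The *critical ratio* $\alpha_\star(\rho)$ is given by

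$$\frac1{\alpha_\star(\rho)}=\mathbb E(\xi-U)^2+\frac{1-\rho}\rho\,\mathbb E(\xi-V)^2, \tag{6.3}$$

where the second term is omitted if $\rho=0$.

Since $U\ge0$, we have $\alpha_\star\le2$. The function $\alpha_\star$ is also continuous at zero. Indeed, $\tau$ stays bounded as $\rho\to0$, so $\theta\to0$ and $\tau$ converges to its value at zero, while the second term is at most $\tau\theta$.

**Theorem 6.1.** *Assume* (6.1). *With high probability, the following statements hold simultaneously for all choices of the amplitudes.*

- *If $\alpha<\alpha_\star(\rho)$, then* (RX) *recovers $X$ whenever $CL\le K\le\mathrm e^{cd}$, and it identifies $X$ whenever $K\ge CL$. For $K<cL$, the matrix $X$ is not a minimizer.*
- *If $\alpha>\alpha_\star(\rho)$, then $X$ is not a minimizer for any $K\le\mathrm e^{cd}$. The relaxation identifies $X$ whenever $K\ge m2^m$.*

That is, the number of signals needed for identification is $\Theta(L)$ below the critical ratio and $\mathrm e^{\Theta(d)}$ above it. When $N$ is proportional to $d$, a bounded number of signals suffices below the critical ratio.

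For $\rho=0$, the formulas reduce to

$$\mathbb E(\xi+\tau)_+=\sqrt{2/\pi},\qquad\frac1{\alpha_\star(0)}=\tau\sqrt{2/\pi}+\mathbb P\{\xi>\tau\}.$$

Numerically, $\tau\approx0.640$ and $\alpha_\star(0)\approx1.296$. One also finds $\alpha_\star(1/2)\approx1.643$, and $\alpha_\star(\rho)\to2$ as $\rho\to1$. Deleting inactive atoms can only help the relaxation, so the theorem implies that $\alpha_\star$ is nondecreasing. In particular, the critical ratio always exceeds one.

The last assertion of the theorem follows from Corollary 5.2. For the others, realize the dictionary through an $N\times d$ Gaussian matrix $G$ whose $\omega$-th row is $\sqrt d\,r_\omega\varphi_\omega^T$, where $r_\omega>0$. By concentration and (6.1), with high probability,

$$\max_\omega|r_\omega-1|\le d^{-1/3}. \tag{6.4}$$

Draw additional independent signs $\varepsilon_{\omega k}$ for $\omega\notin\Lambda$, and put $D_k=\operatorname{diag}(\varepsilon_{\omega k}:\omega\in\Omega)$.

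**6.2. Recovery Below the Critical Ratio.** Assume that $\alpha<\alpha_\star(\rho)$. Take $K=2\lceil C_0L\rceil$, where $C_0$ is a large constant to be chosen. The other constants in Steps 1–3 do not depend on $C_0$. Note that $K^4=o(d)$. All estimates in those steps are understood to hold with high probability.

*Step 1: An approximate certificate.* Let $U'=\min\{U+\kappa,M\}$, and let $V'$ be $V$ clipped to $[-M,M]$. Choose $\kappa>0$ small and then $M$ large, so that $\sigma=\mathbb EU'$ exceeds $\mathbb EU$ and

$$\alpha\Big[\mathbb E(\xi-U')^2+\frac{1-\rho}\rho\,\mathbb E(\xi-V')^2\Big]<1. \tag{6.5}$$

Again the second term is omitted when $\rho=0$. Fix $\sigma'$ with $\mathbb E|V|<\sigma'<\sigma$, and define

$$Q_1=\Big\{u\in[\kappa,M]^\Lambda:\sum_\lambda u_\lambda=\sigma m\Big\},$$

$$Q_2=\big\{u\in[-M,M]^{\Omega\setminus\Lambda}:\|u\|_1\le\sigma'(N-m)\big\}.$$

Set $Q=Q_1\times Q_2$ if $\rho>0$, and set $Q=Q_1$ if $\rho=0$.

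Regard $U'$ and $V'$ as functions of $\xi$, and apply them to the active and inactive coordinates, respectively, of a Gaussian vector. The result satisfies the box constraints of $Q$. It violates the sum constraints by $O(\sqrt d)$ in expectation. We can repair the violations with changes of the same total absolute size, each at most $M$, so the expected Euclidean cost is $O(d^{1/4})$. Together with (6.5), this proves that $\mathbb E\operatorname{dist}(g,Q)\le(1-\beta)\sqrt d$ for a fixed $\beta>0$ and all large $d$.

Apply Lemma 4.3, using all the rows of $G$ if $\rho>0$ and only the active rows if $\rho=0$. We obtain vectors $y_k$ and $u_k$. Write $\bar u_\omega=K^{-1}\sum_k|u_{\omega k}|$. Lemma 4.4, applied to the absolute values in each block of coordinates, gives

$$\sum_{\lambda\in\Lambda}(\bar u_\lambda-\sigma)^2\le\frac{Cd}K,\qquad\sum_{\omega\notin\Lambda}(\bar u_\omega-\sigma')_+^2\le\frac{Cd}K. \tag{6.6}$$

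The second estimate is asserted only for $\rho>0$.

*Step 2: Targets.* We construct vectors $t_1,\dots,t_K\in\mathbb R^\Omega$ that satisfy

$$\varepsilon_{\lambda k}t_{\lambda k}\ge\frac{\kappa^2}{2M},\qquad\frac1K\sum_k\varepsilon_{\lambda k}t_{\lambda k}=\sigma r_\lambda\qquad(\lambda\in\Lambda), \tag{6.7}$$

$$\frac1K\sum_k|t_{\omega k}|\le\sigma'\qquad(\omega\notin\Lambda), \tag{6.8}$$

$$\max_k\|t_k-Gy_k\|\le C\sqrt{d/K}. \tag{6.9}$$

On the active rows, put $t_{\lambda k}=\varepsilon_{\lambda k}u_{\lambda k}\,\sigma r_\lambda/\bar u_\lambda$. Then (6.7) holds, and

$$|t_{\lambda k}-\varepsilon_{\lambda k}u_{\lambda k}|\le(M/\kappa)\,|\sigma r_\lambda-\bar u_\lambda| .$$

Lemma 4.3, (6.4), and (6.6) now give the estimate (6.9) on these rows.

If $\rho>0$, put $t_{\omega k}=\varepsilon_{\omega k}u_{\omega k}\,\sigma'/\max\{\sigma',\bar u_\omega\}$ on the inactive rows. Then (6.8) holds. This entry differs from $\varepsilon_{\omega k}u_{\omega k}$ by at most $(M/\sigma')(\bar u_\omega-\sigma')_+$, so (6.9) follows in the same way.

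If $\rho=0$, the vectors $y_k$ were constructed without the inactive rows. Conditional on these orthogonal vectors, the numbers $(Gy_k)_\omega$ in an inactive row are independent centered normal variables with variances at most one. Call the row *bad* if their mean absolute value exceeds $\sigma'$. Since $\sigma'>\sqrt{2/\pi}$, concentration shows that a row is bad with probability at most $\mathrm e^{-2c_1K}$, where $c_1=(\sigma'-\sqrt{2/\pi})^2/4$.

Set $t_{\omega k}=0$ in the bad rows and $t_{\omega k}=(Gy_k)_\omega$ in the other inactive rows. Then (6.8) holds. By the Cauchy–Schwarz inequality, the expected sum of squares of all the deleted entries is at most $\sqrt3\,NK\mathrm e^{-c_1K}$. This sum exceeds $d/K$ with probability at most

$$\sqrt3\,(N/d)\,K^2\mathrm e^{-c_1K}.$$

Here $L\to\infty$, so the bound tends to zero when $C_0\ge1/c_1$. This completes the proof of (6.9).

*Step 3: Correction in pairs.* For each odd $k$, split the active set into

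$$A^\pm=\{\lambda\in\Lambda:\varepsilon_{\lambda k}=\pm\varepsilon_{\lambda,k+1}\}.$$

Each part has about $m/2$ elements. Since $\alpha<2$, we can fix $\beta'>0$ with $\sqrt{\alpha/2}<1-5\beta'$. Except with exponentially small probability, both parts satisfy the size condition of Lemma 4.5 with this parameter. They are independent of $G$, so the conclusion of that lemma holds for both parts of every pair.

Let $v_k=t_k-Gy_k$. By (6.9) and Lemma 4.5, we may write

$$\tfrac12(v_k\pm v_{k+1})=Gz^\pm+f^\pm,\qquad f^\pm=0\text{ on }A^\pm,\qquad\|f^\pm\|_\infty\le C\sqrt{L/K}.$$

Define $y'_k=y_k+z^++z^-$ and $y'_{k+1}=y_{k+1}+z^+-z^-$. Then

$$Gy'_k=t_k-(f^++f^-),\qquad Gy'_{k+1}=t_{k+1}-(f^+-f^-).$$

In an active row, the signed sum of the two remaining errors is

$$(\varepsilon_{\lambda k}+\varepsilon_{\lambda,k+1})f^+_\lambda+(\varepsilon_{\lambda k}-\varepsilon_{\lambda,k+1})f^-_\lambda=0 .$$

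So the vectors $Gy'_k$ satisfy the equations in (6.7) exactly.

Choose $C_0$ so large that every entry of $Gy'_k-t_k$ has absolute value less than $\min\{\kappa^2/(2M),(\sigma-\sigma')/2\}$. In view of (6.4), (6.7), and (6.8), the vectors $\sqrt d\,y'_k/(\sigma K)$ form a strict certificate.

It remains to check the independence hypothesis of Lemma 4.1. Suppose that $\sum_\lambda\gamma_\lambda\varepsilon_{\lambda k}\varphi_\lambda=0$ for $k=1,2$. Adding and subtracting gives one relation among the atoms in $A^+$ and another among the atoms in $A^-$. Each set has fewer than $d$ elements, so its atoms are almost surely independent. Hence $\gamma=0$, and (RX) recovers $X$.

*Step 4: Further signals.* By Section 3.1, every minimizer $B$ still has envelope $a$ when more signals are appended. Wendel's theorem [Wen62] states that $m$ independent uniform points on the sphere lie in an open half-space through the origin with probability

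$$2^{-(m-1)}\sum_{j<d}\binom{m-1}{j}.$$

Since $\alpha<2$, this probability is at least $1-\mathrm e^{-2cd}$. With high probability, then, each $k\le\mathrm e^{cd}$ admits a vector $y$ such that $\varepsilon_{\lambda k}\langle\varphi_\lambda,y\rangle>0$ for all $\lambda\in\Lambda$. For this vector,

$$0=\langle y,\Phi(x_k-b_k)\rangle=\sum_{\lambda\in\Lambda}|\langle\varphi_\lambda,y\rangle|\,(a_\lambda-\varepsilon_{\lambda k}b_{\lambda k}).$$

Every term is nonnegative, so $b_k=x_k$. □

**6.3. Lower Bounds on the Number of Signals.** By Lemma 4.1, it suffices to rule out certificates.

*Above the critical ratio.* Assume that $\alpha>\alpha_\star(\rho)$. If $\rho=0$, delete inactive atoms until $m/N$ has a small positive limit. Continuity preserves the inequality $\alpha>\alpha_\star$, and a certificate for the full dictionary remains a certificate. So we may assume that $\rho>0$.

Let $\mathcal Z$ consist of the vectors $z$ in the unit ball of $\mathbb R^\Omega$ for which some $s\ge0$ satisfies

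$$z_\lambda\le-\frac sm\quad(\lambda\in\Lambda),\qquad|z_\omega|\le\frac s{N-m}\quad(\omega\notin\Lambda).$$

To estimate its width, set $z_\lambda=\min\{g_\lambda,-\tau\}$ on $\Lambda$. Off $\Lambda$, let $z_\omega$ be $g_\omega$ clipped at the level $\tau m/(N-m)$, which converges to $\theta$. Then $z/\|z\|\in\mathcal Z$. By the law of large numbers, (6.2), and (6.3),

$$\frac{\|z\|^2}m\to\frac1{\alpha_\star},\qquad\frac{\langle g-z,z\rangle}m\to-\tau\,\mathbb EU+\tau\,\mathbb E|V|=0$$

in probability. Since $0\in\mathcal Z$, it follows that

$$w(\mathcal Z)\ge(1-o(1))\sqrt{m/\alpha_\star}\ge(1+2\beta)\sqrt d$$

for a fixed $\beta>0$ and all large $d$.

Apply Corollary 4.2(a) to each Gaussian matrix $D_kG$, with $\mathcal Y$ the unit sphere and $t=\beta\sqrt d$. With high probability,

$$\max_{z\in\mathcal Z}\langle z,D_kGy\rangle\ge\beta\sqrt d\,\|y\|\qquad\text{for all }y\text{ and all }k\le\mathrm e^{\beta^2d/8}.$$

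By (6.4), $\|G-\sqrt d\,\Phi^T\|=o(\sqrt d)$ with high probability. For each such $k$ and each $y\ne0$, some $z\in\mathcal Z$ therefore has $\langle z,D_k\Phi^Ty\rangle>0$. If $y$ obeys the sign constraints in (4.1) for this $k$, the definition of $\mathcal Z$ yields

$$\frac1m\sum_{\lambda\in\Lambda}|\langle\varphi_\lambda,y\rangle|<\frac1{N-m}\sum_{\omega\notin\Lambda}|\langle\varphi_\omega,y\rangle| .$$

Sum this inequality over the nonzero vectors of a certificate. The left-hand side becomes one, while the right-hand side is at most one. So no certificate exists for $K\le\mathrm e^{\beta^2d/8}$.

*The logarithmic bound.* If $\rho>0$, then $L$ is bounded, and the claim is vacuous for small $c$. Suppose that $\rho=0$. Let $\mathcal Z$ be the set of vectors with exactly $d$ nonzero entries, each equal to $\pm d^{-1/2}$. Dividing the coordinates into $d$ blocks and selecting the largest Gaussian entry in each, we see that $w(\mathcal Z)\ge c\sqrt{dL}$. Since $L\to\infty$, Corollary 4.2(a) and (6.4) give, with high probability,

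$$\|\Phi^Ty\|_\infty\ge c\sqrt{L/d}\,\|y\|\qquad\text{for all }y .$$

Every signed sum $y=\sum_k\pm y_k$ of the vectors in a certificate has $\|\Phi^Ty\|_\infty\le1$. Averaging $\|y\|^2$ over the signs, we obtain $\sum_k\|y_k\|^2\le Cd/L$. The matrix $\Phi_\Lambda$ of active atoms has norm at most $C$ with high probability, so

$$m=\sum_k\|\Phi_\Lambda^Ty_k\|_1\le C\sqrt{mK}\Big(\sum_k\|y_k\|^2\Big)^{1/2}\le C\sqrt{mKd/L}.$$

Thus $K\ge cL$. This completes the proof of Theorem 6.1. □

**6.4. Comparison with Other Relaxations.** By Proposition 3.1 and Theorem 6.1, no sign-invariant row norm can pass the critical ratio with subexponentially many signals. The norms $J_{1,q}(B)=\sum_\omega(\sum_k|b_{\omega k}|^q)^{1/q}$ stop well short of it.

**Proposition 6.2.** *Assume* (6.1) *with $\rho=0$ and $\alpha>\pi/(\pi+2)$. Let $K=K(d)$ be arbitrary. With high probability, there is no $q\in[1,\infty)$ for which $X$ minimizes $J_{1,q}$ subject to $\Phi B=\Phi X$.*

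*Proof.* For finite $q$, the $\ell_q$ norm is differentiable at a nonzero flat row. After rescaling and an application of Hölder's inequality, the optimality condition provides vectors $y_k$ with

$$\langle\varphi_\lambda,y_k\rangle=\varepsilon_{\lambda k}\quad(\lambda\in\Lambda),\qquad\frac1K\sum_k|\langle\varphi_\omega,y_k\rangle|\le1\quad(\omega\notin\Lambda). \tag{6.10}$$

These conditions do not involve $q$. We show that they are inconsistent with high probability.

Retain $m'$ active indices, where $m'/d\to\alpha'$ and $\pi/(\pi+2)<\alpha'<\min\{\alpha,1\}$. Let $H$ consist of the corresponding rows of $G$. Fix $\zeta$ with $\pi/2<\zeta^2<\alpha'/(1-\alpha')$.

For a fixed sign vector $\varepsilon$, the variable $\|H^\dagger\varepsilon\|^2=\varepsilon^T(HH^T)^{-1}\varepsilon$ has the law of $m'/\chi^2_{d-m'+1}$. It therefore converges in probability to $\alpha'/(1-\alpha')$. Moreover, $\|H^\dagger\|=O(d^{-1/2})$ with high probability. The equations in (6.10) and (6.4) give

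$$\|y_k\|\ge\|H^\dagger Hy_k\|\ge\sqrt d\,\big(\|H^\dagger\varepsilon_k\|-o(1)\big),$$

where $\varepsilon_k$ lists the retained signs. By Markov's inequality, with high probability $\|y_k\|\ge\zeta\sqrt d$ for all but a vanishing fraction of the indices $k$.

Next, apply Corollary 4.2(a) to the $n=N-m$ inactive rows, with $\mathcal Z=\{\pm n^{-1/2}\}^n$ and $t=\sqrt d$. Since $n/d\to\infty$, with high probability

$$\frac1n\sum_{\omega\notin\Lambda}|\langle\varphi_\omega,y\rangle|\ge(1-o(1))\sqrt{\frac2{\pi d}}\,\|y\|\qquad\text{for all }y .$$

Averaging the inequalities in (6.10) over $\omega$ now gives $1\ge(1-o(1))\,\zeta\sqrt{2/\pi}$, a contradiction. □

The gap between finite $q$ and $q=\infty$ comes from the corners of the cube. Condition (6.10) imposes $mK$ equations, whereas (4.1) imposes only $m$ equations and otherwise prescribes signs.

## 7. Comparison with Previous Work

The relaxed norm was proposed in [Tro06] and, for regression, in [TVW05]. Tropp closes by asking how the relaxations $J_{1,q}$ compare. Proposition 3.1, Theorem 6.1, and Proposition 6.2 give an answer for flat rows. They concern typical signs, so they are consistent with the worst-case limitations of mixed norms established in [BF10, DE12].

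The closest analysis of the relaxed norm is due to Negahban and Wainwright [NW11], who recognized that matching magnitudes favor it. They study noisy regression with a separate design matrix for each signal. For two signals with a common support and matching magnitudes, they find a transition at $d\approx m\log(N-m)$. For general $K$, their sufficient condition has the form $d\gtrsim Km(K+\log N)$. Their arguments require linearly independent active atoms.

For $J_{1,2}$, Eldar and Rauhut [ER10] prove average-case recovery when the active atoms are independent and $\max_{\omega\notin\Lambda}\|\Phi_\Lambda^\dagger\varphi_\omega\|<1$. With unstructured Gaussian measurements and long rows, the transition for $J_{1,2}$ tends to $m/d=1/(2-\rho)$ [Sto09, DJM13]. Dey and Donoho [DD25] report the same limit for a shared matrix, and they approach $m/d=1$ with a nonconvex method for general rows. On flat rows, the linear program (RX) passes both limits for every $\rho<1$.

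Covariance methods can locate supports much larger than $d$ [PV15, FHJC21, RMT21]. For instance, [RMT21] uses order $(m/d)^2\log N$ signals with independent measurement matrices, with an additional factor for unequal variances. Such methods estimate the support, and their guarantees depend on the relative strength of the weakest row. Theorem 6.1 covers a smaller range of $m$, but it returns every coefficient exactly and is uniform over the amplitudes. When the support and amplitudes are known, a sign vector can be recovered up to $m=2d$ [DT10, MR11], which matches our endpoint $\rho\to1$. Sparse vectors over a known finite alphabet are treated in [KKLP17].

Several ingredients of our proofs are classical. Enclosing zonotopes of least total generator length appear in [GNZ03], and Cruces [Cru10] uses a minimum-perimeter criterion to separate bounded sources. Given (3.1), the case $\delta=\eta=0$ of Theorem 5.1 also follows from the uniqueness of the generating measure of a zonoid [Sch14, Sec. 3.5]. Formula (6.3) is a statistical dimension calculation of the kind developed in [CRPW12, ALMT14]. The conditioning technique comes from the analysis of message passing [Bol14, BM11]. The new steps are the decoupling construction and the pairwise correction, which together show that this value is attained by exact certificates for a single shared dictionary.

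Theorem 6.1 is limited to real, noiseless signals with exactly flat rows, and we have not optimized the restriction $N\le\exp(d^{1/5})$. We have also not determined the exponential growth rate of the number of signals above the critical ratio.
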